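# The Cost of an Order Capacity When Only Demand Means and Covariances Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-period inventory problem with backordering in which demand is nonnegative, has a known constant mean $\mu$ and a known covariance matrix, and is otherwise arbitrary. With unlimited orders, the min-max expected cost per period is bounded. We show that under any finite order capacity $B>\mu$ it grows like $\ln n$, even for uncorrelated demand with variance $\sigma^2$. Measure this cost in units of $\sigma^2\ln n/(\pi^2(B-\mu))$, and let $s$ and $h$ be the unit shortage and holding costs. As $n\to\infty$, a *closed-form* policy costs at most $s+4h$, and no policy costs less than $\kappa_0s$. Here $\kappa_0\ge0.83$ if the utilization $\mu/B$ is at least $1/3$, and $\kappa_0\to1$ as utilization tends to one. If inventory is also capacitated, the min-max cost converges to exactly $\kappa s$, where $\kappa$ is the value of a variational problem and grows like $\frac12\ln(\mu/(B-\mu))$ at high utilization. Base stock policies with bounded levels can therefore lose an arbitrarily large factor. These results extend to a class of stationary correlated demands. Finally, for stationary covariances with coefficient of variation at most $1/\sqrt2$ and utilization above $1/2$, the cost is bounded if and only if $\sum_kv_k/k^2<\infty$, where $v_k$ is the variance of $k$ periods' total demand.

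## 1. Introduction

A firm with limited supply recovers slowly from a shortage. In 2020, for example, automakers cut their semiconductor orders when sales fell, and they could not regain the forgone capacity when sales rebounded. The cost of such an episode depends on how demand behaves over many consecutive periods, which is difficult to estimate.

Mamani et al. (2017) propose that a planner rely only on the means and covariance matrix of demand. They convert the variances of cumulative demand into an uncertainty set, by analogy with the central limit theorem, and derive closed-form orders. Their formulas accommodate a capacity on inventory. They report that the natural extension to a capacity on *orders* is not optimal, and they suggest that this case is harder.

In this paper we ask whether the difficulty lies in the information itself. *When orders are capacitated, are means and covariances enough to keep the expected cost under control?* We keep the costs, the nonnegative demand, and the two capacities of Mamani et al. (2017), and we take the mean to be constant. We do not use an uncertainty set. Instead, we evaluate a policy against every demand distribution that has the given moments.

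The answer is no, even for uncorrelated demand. We determine how fast the cost grows and give a policy that nearly attains the best leading constant. The policy does not follow a drop in demand all the way down. It treats the drop as a warning and stores part of the capacity that the drop sets free.

### 1.1. Literature Review

Moment-based inventory models begin with Scarf (1958). See and Sim (2010) develop tractable multiperiod approximations that use covariance information. Xin and Goldberg (2021, 2022) analyze multistage models with moment constraints and with martingale demand. Bertsimas and Thiele (2006), Mamani et al. (2017), and Wagner (2018) use uncertainty sets. We know of no earlier analysis of how the min-max cost under an order capacity depends on the horizon when the full covariance matrix is prescribed.

For independent and identically distributed (i.i.d.) demand, a base stock policy truncated at the capacity is optimal in the long run (Federgruen and Zipkin 1986). Its shortfall is the workload of a single-server queue (Tayur 1993), whose mean is at most $\sigma^2/(2(B-\mu))$ (Kingman 1962). For dependent input, Bandi et al. (2015) and Whitt and You (2018) give robust approximations, the latter based on the variances of cumulative input. Li and Hwang (1993) identify the importance of low frequencies. Hajek and He (1998) show by examples that inputs with equal means and covariances can produce very different queues.

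The closest results come from hashing. Pagh et al. (2009) show that linear probing, which is essentially a queue, can have average cost of order $\ln n$ under pairwise independence, and that this order is tight; see also Pătraşcu and Thorup (2016). Logarithmic growth for an *uncontrolled* queue is therefore not new. Neither is the idea of mixing rare overloads across time scales, and their dyadic Chebyshev argument anticipates the sufficiency half of our Theorem 4. These papers do not determine the leading constant, and their model has no decision maker who can prepare for an overload.

Our policy uses the square root of the summation matrix, which goes back to Bennett (1977) and is used in differential privacy by Fichtenberger et al. (2023). Controlling overload intervals by a Dirichlet integral is in the spirit of Beurling and Malliavin (1967).

### 1.2. Contributions

- We derive a closed-form policy for capacitated orders and uncapacitated inventory. Its guarantee holds for every horizon and every covariance matrix (Theorem 1).

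- We prove a lower bound for all adaptive policies, for uncorrelated demand and for the correlated demands of Assumption 1 (Theorem 2). The ratio of the leading constants in the two bounds tends to one as utilization and service level tend to one.

- Under the same assumption, we find the exact asymptotic cost when inventory is also capacitated (Theorem 3). This gives an asymptotically sharp replacement for Kingman's bound. It also shows that bounded base stock levels lose an unbounded factor as utilization tends to one.

- We characterize the stationary covariances that permit bounded cost, provided that the coefficient of variation is at most $1/\sqrt2$ and utilization exceeds $1/2$ (Theorem 4). The criterion involves only the partial-sum variances used by Mamani et al. (2017).

### 1.3. Paper Outline

Section 2 presents the model. Section 3 treats capacitated orders, and Section 4 adds the inventory capacity. Section 5 gives the criterion for bounded cost, and Section 6 concludes. All proofs are in the appendix.

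## 2. Preliminaries

### 2.1. Notations

The unit purchase, holding, and shortage costs are $c\ge0$, $h>0$, and $s>0$. In period $t=1,\dots,n$, an order $q_t\in[0,B]$ is chosen as a function of past demands and arrives at once. Demand $d_t\ge0$ then occurs. Inventory follows $I_t=I_{t-1}+q_t-d_t$, with $I_0=0$. An inventory capacity $C\in[0,\infty]$ requires $I_{t-1}+q_t\le C$.

Let $\mathcal P_n$ be the set of distributions on $[0,\infty)^n$ with all means equal to $\mu>0$ and covariance matrix $\Sigma$. We assume that it is not empty. The worst-case cost per period of a policy $q$, and the min-max cost, are

$$J_n(q)=\sup_{P\in\mathcal P_n}\frac1n\,\mathbb E_P\sum_{t=1}^n\big(cq_t+hI_t^++sI_t^-\big),\qquad V_n=\inf_qJ_n(q).$$

The spare capacity is $\delta=B-\mu>0$, and the utilization is $\rho=\mu/B$. We write $\sigma_t^2=\Sigma_{tt}$, $x_t=d_t-\mu$, and $S_t=x_1+\dots+x_t$. The *shortfall* is

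$$W_0=0,\qquad W_t=(W_{t-1}+d_t-B)^+.$$

In asymptotic statements, $n\to\infty$ with all other data fixed. Limits in $\rho$ or $h/s$ are taken afterward.

Two benchmarks are useful. If orders are unlimited, ordering up to zero costs at most $(c+s)\mu$ per period. If orders are capacitated and demand is i.i.d. with variance $\sigma^2$, Kingman's bound adds at most $s\sigma^2/(2\delta)$. Neither bound depends on $n$.

### 2.2. Stationary Covariances

The covariance is *stationary* if $\Sigma_{t,t+k}=\gamma_k=\int\cos(k\omega)\,F(d\omega)$ for a symmetric measure $F$ on $[-\pi,\pi]$ of mass $\sigma^2>0$. We then write $v_k=\operatorname{Var}(d_1+\dots+d_k)$. This is the quantity $\mathbf e_k'\Sigma_k\mathbf e_k$ of Mamani et al. (2017).

If $2\sigma^2\le\mu^2$, every such covariance is consistent with a season of unknown length. Draw $\omega$ from $F/\sigma^2$ and, independently, $U$ uniformly from $[0,2\pi]$. With probability $2\sigma^2/\mu^2$, let

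$$d_t=\mu+\mu\cos(\omega t+U)\quad\text{for all }t,\tag{1}$$

and otherwise let $d_t=\mu$ for all $t$. This demand is nonnegative, with mean $\mu$ and covariances $\gamma_k$.

Theorems 2 and 3 use the following assumption.

**Assumption 1.** *The covariance is stationary, and one of the following holds:*

(a) *Demands are uncorrelated.*

(b) *$\sum_k|\gamma_k|<\infty$, the spectral density $f(\omega)=\sum_{k\in\mathbb Z}\gamma_ke^{ik\omega}$ is everywhere positive, and $2\sigma^2<\mu^2$.*

In case (a), $f\equiv\sigma^2$ and $\sigma/\mu$ is unrestricted. In both cases $v_k/k\to f(0)$, and our unit of cost is

$$\Lambda_n=\frac{f(0)\ln n}{\pi^2\delta}.$$

### 2.3. Demand Profiles

Our constants compare the backlog that a disturbance creates with the amount of covariance that it uses up. For a function $\psi$ on $\mathbb R$, define its *area* and *energy* by

$$A(\psi)=\int_0^1\big(\psi(t)-\psi(0)-\delta t\big)\,dt,\qquad \mathcal E(\psi)=\frac1{2\pi}\iint\frac{(\psi(t)-\psi(u))^2}{(t-u)^2}\,dt\,du.$$

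A *profile* is a continuous $\psi$ that tends to zero at $\pm\infty$, has $0<\mathcal E(\psi)<\infty$, and makes $\psi(t)+\mu t$ nondecreasing. It represents cumulative demand minus its mean, so the last condition says that demand is nonnegative. A profile is *sudden* if it vanishes on $(-\infty,0]$, so that it gives no warning. Let

$$\kappa=\pi\delta\sup_{\text{profiles}}\frac{A(\psi)}{\mathcal E(\psi)},\qquad\kappa_0=\pi\delta\sup_{\text{sudden profiles}}\frac{A(\psi)}{\mathcal E(\psi)}.\tag{2}$$

By scaling, both constants depend only on $\rho$.

**Lemma 1.**

(1) *We have $0<\kappa_0\le\kappa<\infty$. Both suprema may be restricted to smooth profiles with compact support.*

(2) *If $\rho\ge1/3$, then $\kappa_0\ge0.83$. Moreover, $\liminf_{\rho\to1}\kappa_0\ge1$.*

(3) *As $\rho\to1$, $\kappa\sim\frac12\ln(\mu/\delta)$.*

## 3. Capacitated Orders

In this section $C=\infty$.

### 3.1. A Closed-Form Policy

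Let

$$r_k=\binom{2k}k4^{-k},\qquad w_{k,\tau}=\sum_{m=0}^{\tau-1}r_m\,r_{k+\tau-m},\qquad\theta=\frac{4h}{s+4h}.$$

The weights $w_{k,\tau}$ lie in $[0,1]$ and are nonincreasing in $k$. For $\tau=1$ they are $\frac12,\frac38,\frac5{16},\dots$. For $t=0,\dots,n-1$, define a safety stock and an order by

$$z_t=\max_{\tau=0,\dots,n}\Big\{\sum_{k=0}^{t-1}w_{k,\tau}(\mu-d_{t-k})-\theta\delta\tau\Big\},\qquad q^*_{t+1}=\min\{B,\ \mu+z_t-I_t\}.\tag{3}$$

The sum in (3) is the part of past demand deficits that the planner treats as due to return within $\tau$ periods. A share $\theta$ of the spare capacity is reserved for this rebound, and the safety stock covers the rest.

Let $R$ be the $n\times n$ lower triangular matrix with entries $R_{tj}=r_{t-j}$.

**Theorem 1.** *On every nonnegative demand path, policy (3) satisfies $0\le q_t^*\le B$ and*

$$\sum_{t=1}^n(hI_t^++sI_t^-)\le\sum_{t=1}^n(hx_t^-+sx_t^+)+\frac{s+4h}{\pi\delta}\,\|Rx\|^2.\tag{4}$$

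*Consequently, for every covariance matrix,*

$$J_n(q^*)\le cB+\frac{s+h}{2n}\sum_{t=1}^n\sigma_t+\frac{s+4h}{\pi\delta}\cdot\frac{\operatorname{tr}(R\Sigma R')}n.$$

*For uncorrelated demand with variance $\sigma^2$, the last term is at most $(s+4h)\sigma^2(\ln n+5)/(\pi^2\delta)$.*

The covariance matrix appears in the guarantee but not in the policy, so it need not be estimated.

### 3.2. A Lower Bound for All Policies

**Theorem 2.** *If $C=\infty$ and Assumption 1 holds, then*

$$\kappa_0s\le\liminf_{n\to\infty}\frac{V_n}{\Lambda_n}\le\limsup_{n\to\infty}\frac{J_n(q^*)}{\Lambda_n}\le s+4h.$$

Since $\kappa_0$ does not depend on $h$, the theorem implies $\kappa_0\le1$. Lemma 1 then gives $\kappa_0\to1$ as $\rho\to1$.

For example, let $s=40$ and $h=1$, the highest service level in the experiments of Mamani et al. (2017). Policy (3) is asymptotically within a factor $1.33$ of optimal whenever $\rho\ge1/3$. The guaranteed factor tends to $1.1$ as $\rho\to1$.

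The logarithm has a simple source. A surge of size proportional to $L$ creates a total backlog of order $L^2$. If the surge is later offset by a lull, it affects the spectral density mainly at frequencies of order $1/L$. Surges of very different sizes therefore do not compete for the same part of the covariance, and a horizon of length $n$ has room for about $\ln n$ scales.

## 4. Capacitated Orders and Inventories

### 4.1. A Sharp Shortfall Inequality

The discrete counterpart of $\mathcal E$, for a sequence $\psi$ on $\mathbb Z$, is

$$H(\psi)=\sum_{k\ge1}\alpha_k\sum_{t\in\mathbb Z}(\psi_{t+k}-\psi_t)^2,\qquad\alpha_k=\frac1{\pi(k^2-1/4)}.$$

Definition (2) concerns a single overload. The next lemma shows that the same constant governs any number of interacting overloads.

**Lemma 2.** *Extend $S_0,\dots,S_n$ to a finitely supported sequence $S$ on $\mathbb Z$ whose increments are all at least $-\mu$. Then*

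$$\sum_{t=1}^nW_t\le\frac{\kappa}{\pi\delta}H(S)+\frac{Bn}2.$$

**Lemma 3.** *If the covariance is stationary and $v_k=O(k)$, then, uniformly over $\mathcal P_n$,*

$$\frac1n\sum_{t=1}^n\mathbb EW_t\le\frac{\kappa}{\pi\delta}\sum_{k=1}^n\alpha_kv_k+O(1).$$

### 4.2. The Exact Asymptotic Cost

A *base stock policy with levels in $[0,C]$* orders $q_t=\min\{B,(\tilde z_t-I_{t-1})^+\}$, where $\tilde z_t\in[0,C]$ may depend on past demands.

**Theorem 3.** *If $C<\infty$ and Assumption 1 holds, then $V_n/\Lambda_n\to\kappa s$. Moreover, $J_n(q)/\Lambda_n\to\kappa s$ for every base stock policy $q$ with levels in $[0,C]$.*

The policy with level zero has $I_t=-(W_{t-1}+d_t)$, which gives a statement about queues.

**Corollary 1.** *Under Assumption 1,*

$$\sup_{P\in\mathcal P_n}\frac1n\sum_{t=1}^n\mathbb E_PW_t\sim\kappa\Lambda_n.$$

Thus, weakening "independent" to "uncorrelated" asymptotically multiplies Kingman's bound by $(2\kappa/\pi^2)\ln n$. Comparing Theorems 2 and 3 gives a second consequence.

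**Corollary 2.** *Let $C=\infty$ and let Assumption 1 hold. Every base stock policy $q$ whose levels are nonnegative and bounded independently of $n$ satisfies*

$$\liminf_{n\to\infty}\frac{J_n(q)}{J_n(q^*)}\ge\frac{\kappa s}{s+4h}.$$

*The right side tends to infinity as $\rho\to1$.*

**Remark 1.** For $c\le s$ and a fixed parameter $\hat\Gamma$, the rolling horizon rule of Mamani et al. (2017, Theorem 5) has base stock levels in $[0,\mu+\hat\Gamma\sigma]$. Suppose that its orders are truncated at $B$, and that its level is kept in this interval if demand leaves the uncertainty set. Theorem 3 then gives its exact asymptotic worst-case cost. Under Assumption 1, it is asymptotically optimal for every finite $C\ge\mu+\hat\Gamma\sigma$, but Corollary 2 applies to it when storage is unlimited.

## 5. Covariances That Permit Bounded Cost

**Theorem 4.** *Let the covariance be stationary, and let $C\in[0,\infty]$.*

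(1) *If $\sum_kv_k/k^2<\infty$, then $\sup_nV_n<\infty$.*

(2) *If $\sum_kv_k/k^2=\infty$, $2\sigma^2\le\mu^2$, and $\rho>1/2$, then $V_n\to\infty$.*

The scaling of the central limit theorem, with $v_k$ proportional to $k$, falls just on the divergent side. A rate $v_k=O(k/\ln^2k)$ already suffices for bounded cost.

## 6. Managerial Implications and Conclusion

An order capacity changes what a planner needs to know. Without one, a mean suffices to bound the cost per period. With one, even the knowledge that demands are exactly uncorrelated does not. A cost estimate that is independent of the horizon relies on more than these moments.

The results also suggest a response. The disturbances that hurt base stock policies most at high utilization begin with a drop in demand, during which these policies leave capacity unused. Policy (3) stores some of that capacity. Theorem 3 shows that no fixed storage limit allows the same asymptotic protection.

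Our analysis has limitations. The lower bounds are asymptotic, and $\ln n$ grows slowly, so we make no claim about the size of the effect over short horizons. For $C=\infty$ we have located the leading constant only within $[\kappa_0s,\,s+4h]$. We have estimated $\kappa$ and $\kappa_0$ but have not found closed forms for them. Time-varying means and positive lead times are not covered.

## Appendix. Proofs

Hats denote Fourier transforms, and $\lambda(\omega)=2|\sin(\omega/2)|$. The Fourier series of $\lambda$ reads

$$\sum_{k\ge1}\alpha_k|1-e^{ik\omega}|^2=\lambda(\omega).\tag{5}$$

Let $\phi\in\ell^1(\mathbb Z)$, and let $\psi$ be a sequence whose increments $\nabla\psi_t=\psi_t-\psi_{t-1}$ are in $\ell^1$. By (5) and Parseval's identity,

$$H(\phi)=\frac1{2\pi}\int_{-\pi}^\pi\lambda|\hat\phi|^2,\qquad H(\psi)=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\widehat{\nabla\psi}|^2}{\lambda},\qquad\sum_t\phi_t\nabla\psi_t\le\sqrt{H(\phi)H(\psi)}.\tag{6}$$

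Similarly, a function with $\psi'\in L^1\cap L^2$ has

$$\mathcal E(\psi)=\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat{\psi'}(\xi)|^2}{|\xi|}\,d\xi.\tag{7}$$

We also use three classical results.

- *Dirichlet integral* (Douglas 1931). For a profile $\psi$, $\mathcal E(\psi)$ equals the Dirichlet integral of its bounded harmonic extension to the upper half-plane. It is at most the Dirichlet integral of any Lipschitz extension.
- *Maximal inequality* (Hardy and Littlewood 1930). If $a_t\ge0$ and $M_t=\sup_{m\ge1}\frac1m\sum_{k=0}^{m-1}a_{t-k}$, then $\sum M_t^2\le4\sum a_t^2$.
- *Tail bound* (Hoeffding 1963). If the $\zeta_j$ are independent, have mean zero, and lie in an interval of length $b$, then $\Pr(\sum a_j\zeta_j>y)\le\exp(-2y^2/(b^2\sum a_j^2))$ for $y>0$.

### A.1. Proof of Lemma 1

*Part (1).* Consider the sudden profile that rises linearly to $\delta$ on $[0,\frac12]$, stays there until time $1$, and returns to zero with slope $-\mu$. Its area is $\delta/4$, so $\kappa_0>0$. Finiteness of $\kappa$ follows from (8) below.

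Given a profile with positive area, replace it by $\operatorname{sgn}(\psi)(|\psi|-\epsilon)^+$, and then convolve with a smooth probability density supported on $[0,\epsilon]$. The result is smooth and compactly supported. Both operations preserve the slope condition and suddenness. The first cannot increase $\mathcal E$ because it is a contraction. The second cannot because $\mathcal E$ is convex and translation invariant. The result converges uniformly to $\psi$ as $\epsilon\to0$, so its area converges to $A(\psi)$.

*Part (2).* Suppose that $\psi$ vanishes on $(-\infty,0]$ and at infinity, and that $a=\int_0^1\psi>0$. Then $\delta\psi/a$ has area $\delta/2$. If it is a profile, which requires $\delta\sup(-\psi')\le a\mu$, we obtain $\kappa_0\ge\pi a^2/(2\mathcal E(\psi))$.

First take $\psi(t)=\sqrt t/(t+\frac13)$ for $t\ge0$, so that $a=2-2\pi/(3\sqrt3)>0.79$. Its harmonic extension is the real part of $1/(\sqrt z+i/\sqrt3)$. This function maps the half-plane conformally onto a half-disk of diameter $\sqrt3$. The Dirichlet integral equals the area of the image, so $\mathcal E(\psi)=3\pi/8$. The function $\psi$ decreases only for $t>\frac13$, where

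$$-\psi'(t)=\frac1{2\sqrt t}\cdot\frac{t-1/3}{(t+1/3)^2}\le\frac{\sqrt3}2\cdot\frac38<\frac a2.$$

Hence $\mu\ge\delta/2$, that is, $\rho\ge1/3$, implies $\kappa_0\ge4a^2/3>0.83$.

Next take $\psi(t)=\int_0^t\eta(u)(\pi(t-u))^{-1/2}du$ for $t\ge0$, with $\eta$ smooth and compactly supported in $(0,1)$. Then $\psi'$ is bounded and integrable, and $|\widehat{\psi'}(\xi)|^2=|\xi||\hat\eta(\xi)|^2$. Therefore

$$\mathcal E(\psi)=\int\eta^2,\qquad a=\int_0^1\eta(u)\,2\sqrt{(1-u)/\pi}\,du.$$

As $\eta$ approaches $2\sqrt{(1-u)/\pi}$ in $L^2(0,1)$, the ratio $\pi a^2/(2\mathcal E(\psi))$ tends to one. For each fixed $\eta$, the slope condition holds once $\mu/\delta$ is large. Thus $\liminf_{\rho\to1}\kappa_0\ge1$.

*Part (3).* Let $\nu=\ln(\mu/\delta)>2$, and put

$$\psi(t)=-\delta\min\{1,\ \nu^{-1}\ln^+(1/|t|)\}.$$

Then $|\psi'|\le\mu/\nu$ and $A(\psi)\ge\delta/2-\delta/\nu$. The radial extension of $\psi$ has Dirichlet integral $\pi\delta^2/\nu$. Hence $\kappa\ge\nu/2-1$.

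For the upper bound, let $\rho$ be arbitrary and $0<\epsilon<\min\{1,\delta/\mu\}$. Let $\phi$ be the tent function supported on $[-\epsilon,1]$ with peak $\phi(0)=1$. For $\xi>0$,

$$|\widehat{\phi'}(\xi)|\le\min\{\xi,\ 1+2/\xi,\ 4/(\epsilon\xi)\}.$$

Using these three bounds on $(0,1)$, $(1,1/\epsilon)$, and $(1/\epsilon,\infty)$ in (7) gives $\pi\mathcal E(\phi)\le\ln(1/\epsilon)+15$. For a smooth compactly supported profile, $\psi'\ge-\mu$ implies

$$A(\psi)=\int_0^1(1-t)\psi'\,dt-\frac\delta2\le\int\phi\psi'-\frac{\delta-\mu\epsilon}2\le\sqrt{\mathcal E(\phi)\mathcal E(\psi)}-\frac{\delta-\mu\epsilon}2\le\frac{\mathcal E(\phi)\mathcal E(\psi)}{2(\delta-\mu\epsilon)}.$$

Consequently,

$$\kappa\le\frac{\ln(1/\epsilon)+15}{2(1-\mu\epsilon/\delta)}.\tag{8}$$

As $\rho\to1$, the choice $\epsilon=\delta/(\mu\nu)$ gives $\kappa\le(1+o(1))\nu/2$. ∎

### A.2. Proof of Theorem 1

Since $\sum r_kz^k=(1-z)^{-1/2}$, we have $\sum_{m=0}^kr_mr_{k-m}=1$. The differences $r_k-r_{k+1}=r_k/(2k+2)$ are positive and decreasing. Wallis's formula gives $r_k\le(\pi k)^{-1/2}$ for $k\ge1$, with asymptotic equality. By induction on $\tau$,

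$$\sum_{k<\tau}r_k=2\tau r_\tau\le2\sqrt{\tau/\pi}.\tag{9}$$

Let $\eta=Rx$, with $\eta_j=0$ outside $\{1,\dots,n\}$. The convolution identity gives $S_t=\sum_{j\le t}r_{t-j}\eta_j$ and $\sum_{m=0}^kr_mr_{k+\tau-m}=1-w_{k,\tau}$. Comparing coefficients of $x_{t-k}$ shows that the sum in (3) equals

$$Z_t(\tau)=\sum_{j\le t}r_{t+\tau-j}\eta_j-S_t=-\sum_{k\ge0}(r_k-r_{k+\tau})\eta_{t-k}.\tag{10}$$

Put $y_t=I_t+q^*_{t+1}-\mu$ for $0\le t<n$. Then

$$y_0=z_0=0,\qquad I_t=y_{t-1}-x_t,\qquad y_t=\min\{z_t,\ y_{t-1}-x_t+\delta\}.$$

*Step 1: Orders are nonnegative.* For each $\tau$,

$$Z_t(\tau)-Z_{t-1}(\tau)+d_t=\mu+(1-w_{0,\tau})x_t+\sum_{k=1}^{t-1}(w_{k-1,\tau}-w_{k,\tau})x_{t-k}.$$

The coefficients of the $x_j$ are nonnegative and sum to at most one, and $x_j\ge-\mu$. The expression is therefore nonnegative. Thus $z_t\ge z_{t-1}-d_t\ge y_{t-1}-d_t=I_t-\mu$, which gives $q^*_{t+1}\ge0$. Also, $q_1^*=\mu$.

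*Step 2: Holding.* Let $M_t$ be the maximal function of $\eta^-$. The kernel $r_k-r_{k+\tau}$ is nonnegative and nonincreasing in $k$. It is therefore a nonnegative combination of uniform averaging kernels, and its total mass is given by (9). By (10), $Z_t(\tau)\le2\sqrt{\tau/\pi}\,M_t$. Since $z_t\ge0$,

$$y_t^+\le z_t\le\max_{\tau\ge0}\big\{2\sqrt{\tau/\pi}\,M_t-\theta\delta\tau\big\}\le\frac{M_t^2}{\pi\theta\delta}.$$

The maximal inequality yields

$$\sum_ty_t^+\le\frac4{\pi\theta\delta}\sum_j(\eta_j^-)^2.\tag{11}$$

*Step 3: Shortage.* If $y_t<0$, then $y_t<z_t$. Consider a maximal run $u+1,\dots,u'$ of indices with $y_t<z_t$. Then $y_u=z_u$, and on the run $y_t=z_u-(S_t-S_u)+\delta(t-u)$. Taking $\tau=t-u$ in the definition of $z_u$ and using (10),

$$-y_t\le\sum_{j=u+1}^tr_{t-j}\eta_j-(1-\theta)\delta(t-u).$$

Sum this inequality over the indices $t$ of the run with $y_t<0$. Let $N_j$ be the number of these indices that are at least $j$. Because $r$ is decreasing, (9) gives

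$$\sum_{t=u+1}^{u'}y_t^-\le\sum_{j=u+1}^{u'}\Big(2\sqrt{N_j/\pi}\;\eta_j^+-(1-\theta)\delta N_j\Big)\le\frac1{\pi(1-\theta)\delta}\sum_{j=u+1}^{u'}(\eta_j^+)^2.\tag{12}$$

*Step 4: Conclusion.* We have $4h/\theta=s/(1-\theta)=s+4h$. Also, $I_t^+\le y_{t-1}^++x_t^-$ and $I_t^-\le y_{t-1}^-+x_t^+$. Summing (12) over the disjoint runs and combining with (11) proves (4).

The bound on $J_n$ follows from $q_t^*\le B$ and $\mathbb Ex_t^+=\mathbb Ex_t^-\le\sigma_t/2$. For uncorrelated demand, $\mathbb E\eta_t^2=\sigma^2\sum_{k<t}r_k^2\le\sigma^2(\pi+1+\ln n)/\pi$. ∎

### A.3. A Family of Unfavorable Distributions

**Lemma 4.** *Let Assumption 1 hold, and let $\psi$ be a smooth compactly supported profile with $A(\psi)>0$. If $\psi$ is sudden or $C<\infty$, then*

$$\liminf_{n\to\infty}\frac{V_n}{\ln n}\ge\frac{s\,f(0)\,A(\psi)}{\pi\,\mathcal E(\psi)}.$$

*Proof.* Fix $0<a<f(0)/(\pi\mathcal E(\psi))$ and an integer $m\ge1$ such that $\psi$ is supported in $[-m,m]$. Take $n$ large. Put $p=1/\ln n$, and let $L$ range over the integers from $L_0=\lceil\ln^2n\rceil$ to $\lfloor n/\ln n\rfloor$.

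*Step 1: One scale.* Partition $\mathbb Z$ into blocks of length $2mL$, with a uniformly random offset. Index the positions in a block by $\tau=-mL+1,\dots,mL$, and let

$$b_L(\tau)=L\big[\psi(\tau/L)-\psi((\tau-1)/L)\big].$$

Give each block an independent multiplier $\chi$, equal to $1$ with probability $p/(1+p)$ and to $-p$ otherwise. Demand at position $\tau$ is $\mu+\chi b_L(\tau)$. We call this *scenario $L$*.

Since $-\mu\le b_L\le\max\psi'$ and $p\to0$, demand is nonnegative. Since $\mathbb E\chi=0$ and $\mathbb E\chi^2=p$, it has mean $\mu$ and spectral density $p|\hat b_L|^2/(2mL)$.

*Step 2: Mixing the scales.* Select scenario $L$ with probability $\beta_L=2ma/(pL^2)$. The total probability used is $\epsilon=\sum\beta_L=O(1/\ln n)$. The total contribution to the spectral density is

$$f_*(\omega)=a\sum_LL^{-3}|\hat b_L(\omega)|^2.$$

Poisson summation and the decay of $\hat\psi$ give $|\hat b_L(\omega)|\le|\omega|L^2|\hat\psi(L\omega)|+O(1)$, uniformly for $|\omega|\le\pi$. Let $G(\xi)=\xi|\hat\psi(\xi)|^2$, so that $\int_0^\infty G=\pi\mathcal E(\psi)$. Comparing a Riemann sum with its integral,

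$$\sum_{L\ge L_0}|\omega|G(L|\omega|)\le\int_{L_0|\omega|}^\infty\big(G+|\omega||G'|\big)\le\int_{L_0|\omega|}^\infty G+\frac1{L_0}\int_0^\infty\xi|G'(\xi)|\,d\xi.$$

By Minkowski's inequality, uniformly in $\omega$,

$$f_*(\omega)\le a\int_{L_0|\omega|}^\infty G+O(1/L_0).$$

The right side is at most $a\pi\mathcal E(\psi)+o(1)$, and $a\pi\mathcal E(\psi)<f(0)$. It also tends to zero uniformly outside any fixed neighborhood of $\omega=0$. Since $f$ is continuous and positive, $f-f_*$ is bounded below by a positive constant for all large $n$.

*Step 3: Matching the moments exactly.* With the remaining probability $1-\epsilon$, we need a nonnegative demand with mean $\mu$ and with the covariances of the spectral density $(f-f_*)/(1-\epsilon)$. Under Assumption 1(b), the required variance is at most $\sigma^2/(1-\epsilon)\le\mu^2/2$, so construction (1) applies.

Under Assumption 1(a), let $\Theta$ be the $n\times n$ covariance matrix of $f_*$, and let $\mathbf I$ be the identity matrix. The diagonal entries of $\Theta$ equal $a\sum_LL^{-3}\|b_L\|^2=O(1/\ln^2n)$. We need a random vector with entries at least $-\mu$, mean zero, and covariance $T=(\sigma^2\mathbf I-\Theta)/(1-\epsilon)$. Write

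$$T=\Big(1-\frac1n\Big)\varsigma^2(\mathbf I-N)+\frac1n\cdot\frac{2\mu^2}3\mathbf I,$$

where $N$ is a scalar multiple of $\Theta$ and $\varsigma^2\to\sigma^2$. By Step 2, $0\preceq N\preceq\mathbf I$ for large $n$.

Let $\zeta$ have i.i.d. mean-zero entries taking the values $-\mu/2$ and $2\varsigma^2/\mu$, so that their variance is $\varsigma^2$. Then $Y=(\mathbf I-N)^{1/2}\zeta$ has covariance $\varsigma^2(\mathbf I-N)$. Moreover, $Y=\zeta-Q\zeta$, where $Q=\mathbf I-(\mathbf I-N)^{1/2}$ satisfies $Q^2\preceq N$. Each row of $Q$ therefore has squared norm $O(1/\ln^2n)$.

By Hoeffding's bound, the event that some $Y_t<-\mu$ has probability $e^{-\Omega(\ln^2n)}$. Replace $Y$ by zero on this event. Since $|Y_t|\le\|\zeta\|=O(\sqrt n)$, each first and second moment changes by $o(n^{-4})$.

Use the modified $Y$ with probability $1-1/n$. With probability $1/n$, use a vector $u\in\{-\mu,0,\mu\}^n$ chosen to correct these errors. Under the uniform law, $u$ has mean zero and covariance $(2\mu^2/3)\mathbf I$. The $O(n^2)$ functions $u_i$, $u_iu_j$ $(i<j)$, and $u_i^2-2\mu^2/3$ are bounded, orthogonal, and of mean zero, with norms independent of $n$. Multiply the uniform law by one plus a linear combination of these functions. Coefficients of size $o(n^{-3})$ produce any prescribed moment shifts of size $o(n^{-3})$, and the density stays positive. This cancels the errors exactly.

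In both cases, the full mixture belongs to $\mathcal P_n$.

*Step 4: The cost of a block.* Fix any feasible policy and $0<\vartheta<A(\psi)$. Condition on scenario $L$ and its offset. Consider a block contained in $\{1,\dots,n\}$, and let $t$ be the period at its position $0$. If $\chi=1$, then for $1\le\tau\le L$,

$$I_{t+\tau}\le I_t+\delta\tau-L\big(\psi(\tau/L)-\psi(0)\big).$$

If also $I_t\le\vartheta L$, summing over $\tau$ shows that the block's shortage cost is at least $sL^2(A(\psi)-\vartheta-o(1))$. When $C<\infty$, the condition $I_t\le\vartheta L$ always holds for large $n$.

When $\psi$ is sudden, demand equals $\mu$ throughout the first half of the block, so $I_t$ is independent of this block's $\chi$. If $I_t>\vartheta L$, then $I_{t-j}>\vartheta L-j\delta$ for $0\le j<L$. The block's holding cost is then at least a positive constant times $L^2$. This exceeds $spL^2A(\psi)$ for large $n$, because $p\to0$.

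In either case, the expected cost of the block is at least $spL^2(A(\psi)-\vartheta-o(1))$, uniformly over policies and scales.

*Step 5: Summation.* There are at least $n/(2mL)-2=(1-o(1))\,n/(2mL)$ complete blocks. All other costs are nonnegative, so

$$V_n\ge(1-o(1))\sum_L\frac{\beta_L}{2mL}\,spL^2\big(A(\psi)-\vartheta\big)=(1-o(1))\,sa\big(A(\psi)-\vartheta\big)\sum_L\frac1L.$$

The last sum is asymptotic to $\ln n$. Let $\vartheta\downarrow0$ and $a\uparrow f(0)/(\pi\mathcal E(\psi))$. ∎

### A.4. Proof of Theorem 2

The lower bound follows from Lemmas 1(1) and 4. For the upper bound, write

$$\mathbb E\eta_t^2=\sum_{|k|<t}\gamma_k\sum_{j=0}^{t-1-|k|}r_jr_{j+|k|}.$$

For fixed $k$, the inner sum is asymptotic to $(\ln t)/\pi$. For every $k$, it is at most $\sum_{j<t}r_j^2$. Dominated convergence gives $\mathbb E\eta_t^2\sim f(0)(\ln t)/\pi$. Hence $\operatorname{tr}(R\Sigma R')/n\sim f(0)(\ln n)/\pi$, and Theorem 1 applies. ∎

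### A.5. Proof of Lemma 2

Put $K=\kappa/(\pi\delta)$. Split $\{t\le n:W_t>0\}$ into maximal runs. For a run $\{u+1,\dots,u+L\}$, let $g_t=u+L+1-t$ on the run and $g_t=0$ elsewhere. The sum of $W_t$ over the run is $\sum_tg_t(\nabla S_t-\delta)$.

*Step 1: One run.* Let $\psi$ be a sequence that tends to zero at $\pm\infty$, with $\nabla\psi\in\ell^1$, $\nabla\psi\ge-\mu$, and $H(\psi)<\infty$. We claim that

$$\sum_tg_t(\nabla\psi_t-\delta)\le KH(\psi)+B/2.\tag{13}$$

We may assume $u=0$. Let $\tilde\psi$ be the piecewise linear interpolation of $\psi$. By (7),

$$\mathcal E(\tilde\psi)=\frac1{2\pi}\int_{-\pi}^\pi|\widehat{\nabla\psi}(\omega)|^2\sum_{j\in\mathbb Z}\frac{\lambda(\omega)^2}{|\omega+2\pi j|^3}\,d\omega\le H(\psi).$$

The inequality uses (6), the bound $|\omega+2\pi j|\ge\lambda(\omega)$, and the identity $\sum_j\lambda(\omega)^2/(\omega+2\pi j)^2=1$.

Let $e(t)=\tilde\psi(t)-\tilde\psi(0)-\delta t$. Applying (2) to $t\mapsto\tilde\psi(Tt)/T$ gives $\int_0^Te\le KH(\psi)$ for every $T>0$. (This is immediate if $\psi=0$.)

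The left side of (13) is $\sum_{t=1}^Le(t)$. Choose $L'\ge0$ to maximize this partial sum, which is possible because $e(t)\to-\infty$. Then $e(L')\ge0$, so $e(L'+1)\ge-B$. Since $\int_0^{L'+1}e=\sum_{t=1}^{L'}e(t)+e(L'+1)/2$, inequality (13) follows.

*Step 2: A majorant for one run.* Over $\phi\in\ell^1$ with $\phi\ge g$, minimize

$$D(\phi)=\mu\sum_t(\phi_t-g_t)+\frac{H(\phi)}{4K}.$$

A minimizing sequence is bounded in $\ell^1$, so it has a pointwise convergent subsequence. By Fatou's lemma, the limit $\phi$ is a minimizer. Define

$$\xi_t=\frac1{2K}\sum_{k\ne0}\alpha_{|k|}(\phi_t-\phi_{t+k}).$$

The partial derivative of $D$ in $\phi_t$ is $\mu+\xi_t$. Hence $\xi_t\ge-\mu$, with equality wherever $\phi_t>g_t$.

We have $\xi\in\ell^1$ and $\sum_t\xi_t=0$, so $\psi_t=\sum_{j\le t}\xi_j$ tends to zero at $\pm\infty$. By (5), $\hat\xi=\lambda\hat\phi/(2K)$. Thus (6) gives $H(\psi)=H(\phi)/(4K^2)$ and $\sum\phi_t\xi_t=H(\phi)/(2K)$. It follows that

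$$\sum_tg_t\xi_t-KH(\psi)=\frac{H(\phi)}{2K}+\mu\sum_t(\phi_t-g_t)-\frac{H(\phi)}{4K}=D(\phi).$$

Applying (13) to $\psi$ yields

$$D(\phi)\le\delta\sum_tg_t+B/2.\tag{14}$$

*Step 3: Combining the runs.* Let $g^j$ and $\phi^j$ belong to run $j$. Put $g=\sum_jg^j$ and $\phi=\max_j\phi^j$. The $g^j$ have disjoint supports, so $\phi\ge g$. Also $\phi\le\sum_j\phi^j$. Since $(\phi_t-\phi_u)^2\le\sum_j(\phi^j_t-\phi^j_u)^2$, we have $H(\phi)\le\sum_jH(\phi^j)$. Using $\nabla S\ge-\mu$ and (6),

$$\sum_tg_t\nabla S_t\le\sum_t\phi_t\nabla S_t+\mu\sum_t(\phi_t-g_t)\le KH(S)+\sum_j\Big[\frac{H(\phi^j)}{4K}+\mu\sum_t(\phi^j_t-g^j_t)\Big].$$

Apply (14) to each of the at most $n$ runs, and subtract $\delta\sum_tg_t$. ∎

### A.6. Proof of Lemma 3

Set $S_t=(2-t/n)S_n$ for $n\le t\le2n$, and $S_t=0$ outside $[0,2n]$. If $S_n\le n\mu$, Lemma 2 applies. Otherwise $W_t\le S_n+n\mu\le2S_n$ for all $t\le n$, so $\sum_tW_t\le2S_n^2/\mu$. Therefore

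$$\sum_{t=1}^n\mathbb EW_t\le\frac\kappa{\pi\delta}\,\mathbb EH(S)+\frac{Bn}2+\frac{2v_n}\mu.$$

For $k\le n$, the nonzero terms of $\sum_t\mathbb E(S_{t+k}-S_t)^2$ are of three kinds:

- At most $n$ windows $[t,t+k]$ lie in $[0,n]$, and each contributes $v_k$.
- At most $2k$ windows have $0$ or $n$ in their interior, and each contributes $O(k)$.
- The $n$ windows that start in $[n,2n)$ each contribute at most $(k/n)^2v_n=O(k^2/n)$.

The total is at most $nv_k+O(k^2)$. For $k>n$, the total is at most $4\sum_t\mathbb ES_t^2=O(n^2)$. Since $\alpha_k=O(k^{-2})$, we obtain $\mathbb EH(S)\le n\sum_{k\le n}\alpha_kv_k+O(n)$. ∎

### A.7. Proof of Theorem 3

Lemmas 1(1) and 4 give $\liminf V_n/\Lambda_n\ge\kappa s$.

For a base stock policy with levels in $[0,C]$, let $Y_t=I_{t-1}+q_t$. By induction $Y_t\le C$, so the policy is feasible. Also $Y_1\ge0$ and $Y_{t+1}\ge\min\{0,Y_t-d_t+B\}$, which gives $Y_t\ge-W_{t-1}$. The expected cost of period $t$ is therefore at most $cB+hC+s\mu+s\,\mathbb EW_{t-1}$.

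Since $v_k/k\to f(0)$, we have $\sum_{k\le n}\alpha_kv_k\sim f(0)(\ln n)/\pi$. Lemma 3 now gives $V_n\le J_n(q)\le(\kappa s+o(1))\Lambda_n$. ∎

### A.8. Proof of Theorem 4

We have $v_k=\int|1-e^{ik\omega}|^2\lambda^{-2}\,dF$, where the integrand equals $k^2$ at $\omega=0$. By (5), $\sum_k\alpha_kv_k=\int\lambda^{-1}dF$, and both sides are infinite if $F$ has an atom at zero. Thus $\sum v_k/k^2$ converges if and only if $\int|\omega|^{-1}dF$ does.

*Part (1).* The integrand defining $v_k$ is at most $\min\{k^2,4/\lambda^2\}\le2k/\lambda$, so $v_k=O(k)$. The base stock policy with level zero is feasible for every $C$. Its expected cost in period $t$ is at most $cB+s\mu+s\,\mathbb EW_{t-1}$, and Lemma 3 bounds the average of these terms.

*Part (2).* Use distribution (1), and condition on the seasonal case and on $\omega$. Since $\delta<\mu$, we can choose $\vartheta\in(0,1)$ with $b=\mu\cos(2\vartheta)-\delta>0$. Let $k=\lfloor\min\{\vartheta/|\omega|,\,n/2\}\rfloor$.

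For each $t\le n/2$, the phase $\omega t+U$ lies in $[-\vartheta,\vartheta]$ modulo $2\pi$ with probability $\vartheta/\pi$. On this event, every policy satisfies

$$I_t^++I_{t+k}^-\ge I_t-I_{t+k}\ge\sum_{j=t+1}^{t+k}(d_j-B)\ge kb.$$

Summing over $t$ and averaging over $\omega$ gives

$$V_n\ge\min\{h,s\}\,\frac{\lfloor n/2\rfloor}n\,\frac{2\vartheta b}{\pi\mu^2}\int\Big\lfloor\min\Big\{\frac\vartheta{|\omega|},\frac n2\Big\}\Big\rfloor F(d\omega).$$

The integral tends to infinity by monotone convergence. ∎
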